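\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,times,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{\LARGE \bf A Short Proof of Equilibrium Learning with Estimated Payoffs\\ in Task Allocation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit task allocation games in which a large population chooses among tasks on the basis of estimated payoffs. A theorem of Park states that the long-run distance to equilibrium tends to zero with the strategy revision rate. Its proof rests on passivity and two Lyapunov arguments. We give a short, self-contained proof that instead examines one extremal point of a limit set. It needs continuous increasing service rates, a unique equilibrium, a Lipschitz and Nash stationary learning rule that depends only on payoffs, and estimation errors whose effect is asymptotically small when payoffs vary slowly. The passivity and differentiability hypotheses are dropped. The condition on the errors is the one used in the original proof. We show by example that the exact-limit wording printed in the original statement cannot replace it.
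\end{abstract}

\section{Introduction}
Population games describe how the choices of many agents evolve when each agent occasionally reconsiders its strategy \cite{sandholm}. Task allocation games \cite{pzl,pb} adapt this framework to teams of robots. Each task carries a backlog of jobs, the agents who select the task work the backlog down, and the backlog serves as the payoff. In a decentralized team the backlogs have to be estimated, and acting on outdated estimates can cause lasting oscillations.

Park \cite[Theorem~1]{park} showed that slow revision is a remedy: as the revision rate tends to zero, so does the long-run distance to equilibrium. That proof, the only one we know, has two stages. The first constructs an antistorage function for the game and adds it to a storage function for the learning rule, to show that the backlogs vary slowly. The second builds a static game through the implicit function theorem and runs another perturbed Lyapunov argument on it. In this paper, we keep the division into a fast and a slow stage and replace the argument in each.

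The storage function method originates in the work of Hofbauer and Sandholm \cite{hs} and was recast in terms of passivity in \cite{fs,pms}. The study \cite{pb} applies it to task allocation with exact payoffs, and \cite{tuning} uses it to tune the revision rate under delays. The later work \cite{bezerra} treats finite populations with a regularized learning rule, again through passivity.

Our argument is closer to two other lines of work. Cressman and K\v{r}ivan \cite{ck} prove convergence to the ideal free distribution when static patch payoffs fall with crowding, no animal moves to a worse patch, and some move to the best one. We take from that literature the idea of watching the largest payoff. The idea of examining a trajectory near its extreme limiting values is the fluctuation method of Hirsch, Hanisch, and Gabriel \cite{hhg}. No result of these papers or of \cite{park} is used in our proof. The contributions are the following.
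\begin{itemize}
\item We prove Park's theorem from a speed bound for a scalar equation, a fact about stochastic matrices, and an extremal choice. We assume monotone continuous service rates, a unique equilibrium, a Lipschitz, payoff-based, Nash stationary rule, and the estimation property used in \cite{park}. Passivity and differentiability turn out to be unnecessary.
\item We clarify the estimation hypothesis. It is printed in \cite{park} as an implication between exact limits, but applied as an implication between small upper limits. The theorem fails under the first reading, so we prove it under the second. For causal affine estimators, the first reading, taken for the average error, implies the second.
\end{itemize}

Section~\ref{sec:model} sets out the model, Section~\ref{sec:analysis} states the convergence results, and Section~\ref{sec:examples} examines the estimation hypothesis. Appendices~\ref{app:lemmas} and~\ref{app:proof} contain the entire proof of the theorem.

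\section{Preliminaries and Problem Description}\label{sec:model}
There are $n$ tasks. Task $i$ has backlog, and payoff, $q_i$, and is selected by a fraction $x_i$ of the agents. A \emph{state} is a point $(q,x)$ of the compact set $[0,q_{\max}]^n\times\mathbb X$, where $\mathbb X$ is the probability simplex in $\mathbb R^n$. The strategies that are in use but not optimal form the set
\[
\mathbb J(q,x)=\{j : x_j>0,\ q_j<\|q\|_\infty\}.
\]
The Nash condition, $x_i(q_j-q_i)\le0$ for all $i,j$, says that $\mathbb J(q,x)=\emptyset$. We write $[s]_+=\max\{s,0\}$.

\subsection{Task Allocation Game Model}
Jobs arrive at rate $w_i>0$ and are served at rate $\mathcal F_i$:
\begin{equation}\label{eq:game}
\dot q_i=\begin{cases}
w_i-\mathcal F_i(q_i,x_i), & q_i<q_{\max},\\
\min\{0,\,w_i-\mathcal F_i(q_i,x_i)\}, & q_i=q_{\max}.
\end{cases}
\end{equation}

\begin{assumption}\label{as:F}
Each $\mathcal F_i:[0,q_{\max}]\times[0,1]\to\mathbb R_+$ is continuous, vanishes at $q_i=0$, and is strictly increasing in either argument when the other is positive.
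\end{assumption}

By continuity, $\mathcal F_i$ is nondecreasing in both arguments everywhere. Assumption~1 of \cite{park}, which asks for continuous differentiability, positive partial derivatives, and a growth condition, implies ours.

\begin{assumption}\label{as:unique}
Exactly one state $(q^*,x^*)$ satisfies $\|q^*\|_\infty<q_{\max}$, $\mathcal F_i(q_i^*,x_i^*)=w_i$ for all $i$, and $\mathbb J(q^*,x^*)=\emptyset$.
\end{assumption}

\subsection{Learning Rule and Evolutionary Dynamics Model}
Agents receive revision opportunities at rate $\lambda>0$. A revising agent who perceives the payoff vector $p$ moves from $j$ to $i$ with probability $\rho_{ji}(p)$. Thus $(\rho_{ji}(p))$ is a stochastic matrix for every true or estimated $p$. As in \cite{park}, each $\rho_{ji}$ is Lipschitz, with constant $c$. With exact payoffs, the evolutionary dynamics model (EDM) is $\dot x=\lambda\mathcal V(q,x)$, where
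\[
\mathcal V_i(q,x)=\textstyle\sum_{j}x_j\rho_{ji}(q)-x_i .
\]
We impose Nash stationarity.

\begin{assumption}\label{as:NS}
For every state, $\mathcal V(q,x)=0$ if and only if $\mathbb J(q,x)=\emptyset$.
\end{assumption}

Assumptions~\ref{as:unique} and~\ref{as:NS} are those of \cite{park}. That paper also assumes that the EDM is $\delta$-passive, which we do not.

\subsection{Payoff Vector Estimation}
Agent $k$ acts on an estimate $\hat q^{(k)}(t)$ of $q(t)$. Let $\bar\rho_{ji}(t)$ be the average of $\rho_{ji}(\hat q^{(k)}(t))$ over the agents using $j$, in the large-population limit, which is assumed to exist as in \cite{park}. Then $\dot x_i=\lambda(\sum_jx_j\bar\rho_{ji}-x_i)$, that is,
\begin{equation}\label{eq:edm}
\dot x=\lambda\big(\mathcal V(q,x)+\xi\big),\quad
\xi_i=\textstyle\sum_jx_j\big(\bar\rho_{ji}-\rho_{ji}(q)\big).
\end{equation}
Since $\sum_jx_j\bar\rho_{ji}$ and $x_i$ both lie in $[0,1]$,
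\begin{equation}\label{eq:slow}
\|\dot x\|_\infty\le\lambda .
\end{equation}
A \emph{solution} is a locally absolutely continuous path of states satisfying \eqref{eq:game} and \eqref{eq:edm} for almost all $t\geq0$. Along a solution, $\dot q$ and $\dot x$ denote the right-hand sides.

\begin{assumption}\label{as:est}
For every $\eta>0$ there is a $\delta>0$, independent of $\lambda$, such that solutions satisfy
\[
\limsup_{t\to\infty}\|\dot q(t)\|_2\le\delta
\implies
\limsup_{t\to\infty}\|\xi(t)\|_2\le\eta .
\]
\end{assumption}

Let $\epsilon^{(k)}=\|\hat q^{(k)}-q\|_2$, and let $\epsilon=\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\epsilon^{(k)}$ be the average error. As $|\xi_i|\le c\,\epsilon$, it is enough to check Assumption~\ref{as:est} with $\epsilon$ in place of $\|\xi\|_2$.

\begin{remark}\label{rem:reading}
As printed, Assumption~4 of \cite{park} asks that the errors be bounded and that
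\begin{equation}\label{eq:printed}
\lim_{t\to\infty}\|\dot q(t)\|_2=0\implies\lim_{t\to\infty}\epsilon^{(k)}(t)=0 .
\end{equation}
The proof in \cite{park} never establishes $\dot q\to0$. At the end of its first part, it invokes the assumption to pass from small $\limsup\|\dot q\|_2$ to small $\limsup\|\xi\|_2$. Our Assumption~\ref{as:est} is exactly this step. Example~\ref{ex:counter} shows that no proof can get by with the printed wording alone.
\end{remark}

\section{Convergence Analysis and Revision Rate Update}\label{sec:analysis}
We first describe the idea. Under slow revision, each backlog settles at a level that falls as its task gains agents. Among the states that keep recurring, consider a worst one, where the largest backlog is as high as it ever gets. There the most loaded tasks are at their lowest staffing, so the tasks in $\mathbb J$ together are at their highest. But Nash stationarity makes the tasks in $\mathbb J$ lose agents, and a quantity cannot keep returning to its peak if it is strictly falling there. Hence $\mathbb J$ is empty, and the worst recurring state is the equilibrium.

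\subsection{Convergence to Equilibrium State}
The following is \cite[Theorem~1]{park}, with its estimation hypothesis read as in Remark~\ref{rem:reading} and without passivity or differentiability. It is proved in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:F}--\ref{as:est} hold. For each $\lambda>0$, let $(q_\lambda,x_\lambda)$ be a solution of \eqref{eq:game} and \eqref{eq:edm}, from any initial state. Then
\[
\lim_{\lambda\to0}\limsup_{t\to\infty}
\big(\|q_\lambda(t)-q^*\|_2+\|x_\lambda(t)-x^*\|_2\big)=0 .
\]
\end{theorem}

Trajectories may reach the cap $q_{\max}$, and $x^*$ may lie on the boundary of $\mathbb X$. The theorem also covers the service rates $R_i\tanh(\alpha_iq_i/2)\,x_i^{0.91}$ simulated in \cite{park}, which are not differentiable at $x_i=0$.

\subsection{Revision Rate Update}
The same proof gives exact convergence when the rate decreases over time (Appendix~\ref{app:rest}). Here the exact-limit condition on the average error is enough.

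\begin{corollary}\label{cor:rate}
Let Assumptions~\ref{as:F}--\ref{as:NS} hold, and let \eqref{eq:printed} hold with $\epsilon$ in place of $\epsilon^{(k)}$. If the rate $\lambda(t)>0$ is bounded and measurable, $\lambda(t)\to0$, and $\int_0^\infty\lambda(t)\,\mathrm dt=\infty$, then every solution converges to $(q^*,x^*)$.
\end{corollary}

The update scheme of \cite{park} holds a rate $\lambda_m$ for a time at least $\tau/\lambda_m$, with $\tau>0$, and then multiplies it by $\gamma\in(0,1)$. It meets the conditions on $\lambda(t)$ whenever it makes infinitely many updates.

\section{Examples}\label{sec:examples}
This section relates Assumption~\ref{as:est} to the printed condition \eqref{eq:printed}. It plays no part in the proof of Theorem~\ref{thm:main}. An \emph{input} is a Lipschitz path $q:[0,\infty)\to[0,q_{\max}]^n$.

\begin{example}
In the consensus rule of \cite{park}, leaders read $q$ and the other agents average their neighbors' estimates. Once the initial estimates, update times, and graphs are fixed, the estimates depend causally and affinely on the input. For such rules we have the following, proved in Appendix~\ref{app:rest}.
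\end{example}

\begin{proposition}\label{prop:affine}
Suppose that the estimates are causal affine functions of the input alone, and that \eqref{eq:printed} holds for every input with $\epsilon$ in place of $\epsilon^{(k)}$. Then Assumption~\ref{as:est} holds.
\end{proposition}

An arbitrary recursive estimator, which \cite{park} allows, can satisfy the printed assumption and still prevent convergence.

\begin{example}\label{ex:counter}
Take $n=2$, $q_{\max}=1$, $\mathcal F_i=q_ix_i$, $w_i=1/10$, and the Smith rule $\rho_{ji}(p)=[p_i-p_j]_+$ for $i\ne j$. These meet all hypotheses of \cite{park} on the game and the learning rule, with $q_i^*=1/5$ and $x_i^*=1/2$.

For a positive integer $m$, let $p^m(t)$ equal $(1,0)$ when $\lfloor t/m\rfloor$ is even and $(0,1)$ otherwise. Let $(q^m,x^m)$ be the trajectory from $(q^*,x^*)$ when $\lambda=1/m$ and all agents act on $p^m$. Then $\dot x_1$ alternates between $\lambda(1-x_1)$ and $-\lambda x_1$. Hence $x_1^m$ stays in $[1/6,5/6]$, exceeds $2/3$ at times $m,3m,\dots$, and is below $1/3$ at times $2m,4m,\dots$. The cap is never reached, and Lemma~\ref{lem:fast} gives $|q_1^mx_1^m-1/10|\le2/\sqrt m$ for $t\ge m$. So for all $m$ beyond some $m_0$, the values of $q_1^m$ at consecutive positive multiples of $m$ differ by more than $1/10$. Also, $q_1^m(1)$ is strictly increasing in $m$, because $x_1^m$ on $(0,1]$ is strictly decreasing in $m$.

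For integers $m>m_0$ and $t\ge1$, choose distinct numbers $s_{m,t}\in(2,3)$. Put $s_{m,0}=2$ and $P^m_t=p^m(t)+s_{m,t}(1,1)$. Let all agents start from the estimate $(3,2)$ and update it at positive integer times by $\hat q(t)=g(\hat q(t^-),q(t))$, where
\[
g\big(P^m_{t-1},q^m(t)\big)=P^m_t,\qquad g(\hat q,y)=y\ \text{ otherwise}.
\]
This is well defined, since the listed arguments are distinct, and it does not depend on $\lambda$.

The errors are bounded. An input with $\dot q\to0$ cannot agree with one of the $q^m$ at all positive integers, so from some time on the estimate is the latest sample of $q$. Thus \eqref{eq:printed} holds for every input. However, the Smith rule ignores common shifts of the payoffs, so for $\lambda=1/m$ the closed loop started at $(q^*,x^*)$ follows $(q^m,x^m)$. Hence $\limsup_t|x_1(t)-x_1^*|\ge1/6$ for arbitrarily small $\lambda$.
\end{example}

\section{Conclusion}
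We proved the slow-revision theorem for task allocation games under Assumptions~\ref{as:F}--\ref{as:est}, without storage functions. The argument relies on two features of the model of \cite{park}: the learning rule depends only on payoffs, and each service rate depends only on its own task. It does not address strategies that serve several tasks at once, as in \cite{pb}.

\appendix
\subsection{Two Properties of the Game Model and EDM}\label{app:lemmas}

\subsubsection{Backlogs Vary Slowly}
Let $\omega(h)$ be the maximum of $|\mathcal F_i(u,y)-\mathcal F_i(u,y')|$ over all $i$, $u$, and $|y-y'|\le h$. By uniform continuity, $\omega(h)\to0$ as $h\to0$.

\begin{lemma}\label{lem:fast}
Under Assumption~\ref{as:F}, every solution satisfies
\[
|\dot q_i(t)|\le q_{\max}/T+\omega(\lambda T)\quad\text{for } t\ge T>0 .
\]
\end{lemma}

\begin{proof}
Put $u=q_i(t)$ and $d=|\dot q_i(t)|-\omega(\lambda T)$. We may assume $d>0$. Suppose $\dot q_i(t)>0$, so that $u<q_{\max}$. At any $s\in[t-T,t]$ with $q_i(s)\le u$, monotonicity and \eqref{eq:slow} give
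\[
\dot q_i(s)\ge w_i-\mathcal F_i(u,x_i(s))\ge d .
\]
In particular, $q_i$ cannot reach $u$ from above during $[t-T,t]$. Since it ends at $u$, we have $q_i\le u$, and hence $\dot q_i\ge d$, on the whole interval. Therefore $dT\le q_{\max}$.

If $\dot q_i(t)<0$, the same argument gives $q_i\ge u$ and $\dot q_i\le-d$ on the interval, because the cap does not alter negative velocities. Again $dT\le q_{\max}$.
\end{proof}

\subsubsection{Suboptimal Strategies Lose Agents}
The second lemma uses only Nash stationarity.

\begin{lemma}\label{lem:out}
Under Assumption~\ref{as:NS}, if $J=\mathbb J(q,x)$ is nonempty, then $\sum_{i\in J}\mathcal V_i(q,x)<0$.
\end{lemma}

\begin{proof}
If $j\notin J$ and $x_j>0$, then $j$ is optimal, and Assumption~\ref{as:NS} at the $j$th vertex of $\mathbb X$ gives $\rho_{jj}(q)=1$. So nothing flows into $J$, and
\[
\sum_{i\in J}\mathcal V_i(q,x)=\sum_{j\in J}x_j\Big(\sum_{i\in J}\rho_{ji}(q)-1\Big)\le0 .
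\]
Equality would make $(\rho_{ji}(q))_{j,i\in J}$ a stochastic matrix. Like every finite stochastic matrix, it would have a stationary distribution $y$. Extending $y$ by zeros gives $\mathcal V(q,y)=0$ and $\mathbb J(q,y)\ne\emptyset$, contrary to Assumption~\ref{as:NS}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}
It suffices to show that every sequence of rates $\lambda\to0$ has a subsequence along which the conclusion holds. We omit the subscript $\lambda$ on solutions. Say that a property holds \emph{eventually} if, for each sufficiently small $\lambda$ in the sequence, it holds for all $t$ beyond some time depending on $\lambda$.

Let $\Omega$ be the set of states that have no eventually avoided neighborhood. This set is compact, and taking a finite subcover shows that
\begin{equation}\label{eq:avoid}
\text{closed sets disjoint from $\Omega$ are eventually avoided.}
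\end{equation}
So $\Omega\ne\emptyset$, and we must prove that $\Omega=\{(q^*,x^*)\}$.

\smallskip
\emph{Step 1: On $\Omega$, a larger backlog means fewer agents.}
By Lemma~\ref{lem:fast} with $T=\lambda^{-1/2}$, the speed $\|\dot q\|_2$ is eventually below any given positive number. By Assumption~\ref{as:est}, so is $\|\xi\|_2$. On $\Omega$ we therefore have
\begin{equation}\label{eq:rest}
\mathcal F_i(q_i,x_i)\le w_i,\ \text{ with equality if } q_i<q_{\max},
\end{equation}
since $|\dot q_i|$ is bounded away from zero near any state violating \eqref{eq:rest}. We claim that, after passing to a subsequence, any two points $(q,x),(q',x')$ of $\Omega$ satisfy
\begin{equation}\label{eq:order}
q_i>q_i'\implies x_i<x_i' .
\end{equation}
Indeed, if $q_i>q_i'$ and $x_i\ge x_i'$, then $\mathcal F_i(q_i,x_i)\le w_i=\mathcal F_i(q_i',x_i')$. By Assumption~\ref{as:F}, this forces $x_i=x_i'=0$ and $\mathcal F_i(q_i',0)=w_i$.

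The subsequence serves only to exclude this case. For each $i$ such that $\mathcal F_i(\cdot,0)=w_i$ has a root, let $b_i$ be the least one. Above $b_i$ the backlog cannot increase, so $\max\{q_i(t),b_i\}$ has a limit as $t\to\infty$. Take a subsequence of rates along which these limits converge. Then $\max\{q_i,b_i\}$ is constant on $\Omega$, which rules out $q_i>q_i'\ge b_i$. This proves \eqref{eq:order}. In particular, $x$ determines $q$ on $\Omega$.

\smallskip
\emph{Step 2: Choice of a worst point.}
Let $\bar q=\max_\Omega\|q\|_\infty$ and
\[
a_i=\max\{x_i:(q,x)\in\Omega,\ q_i=\bar q\},
\]
with $a_i=0$ if this set is empty. Consider $(q,x)\in\Omega$. If $q_i=\bar q$, then $x_i\le a_i$. If $q_i<\bar q$, then by \eqref{eq:order} either $x_i>a_i$ or $x_i=a_i=0$.

The function $\phi(x)=\sum_i[x_i-a_i]_+$ is at least $1-\sum_ia_i$, and we have just seen that equality holds at the points of $\Omega$ with $\|q\|_\infty<\bar q$. So $\phi$ attains its maximum over $\Omega$ at a point $(q^0,x^0)$ with $\|q^0\|_\infty=\bar q$. At this point,
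\[
J:=\mathbb J(q^0,x^0)=\{i:x_i^0>a_i\}.
\]
Put $\ell(x)=\sum_{i\in J}x_i$. For every $(q,x)\in\Omega$,
\begin{equation}\label{eq:peak}
\ell(x)\le\phi(x)+\ell(a)\le\phi(x^0)+\ell(a)=\ell(x^0).
\end{equation}

\smallskip
\emph{Step 3: The set $J$ is empty.}
Otherwise Lemma~\ref{lem:out} gives $\ell(\mathcal V(q^0,x^0))=-3\eta$ for some $\eta>0$. Since $x$ determines $q$ on $\Omega$, the compact set $\Omega\cap\{\ell(\mathcal V)\ge-2\eta\}$ has no point with $x=x^0$. Hence, for some $r>0$, it has none with $\|x-x^0\|_\infty\le2r$. By \eqref{eq:avoid} and the smallness of $\xi$, eventually
\[
\|x(t)-x^0\|_\infty\le2r\implies\ell(\dot x(t))\le-\lambda\eta .
\]
By \eqref{eq:avoid} and \eqref{eq:peak}, eventually also $\ell(x(t))<\ell(x^0)+\eta r/2$.

If $\|x(t)-x^0\|_\infty\le r$, then \eqref{eq:slow} keeps $x$ within $2r$ of $x^0$ throughout $[t-r/\lambda,t]$. So eventually $\|x(t)-x^0\|_\infty\le r$ implies
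\[
\ell(x(t))\le\ell\big(x(t-r/\lambda)\big)-\eta r<\ell(x^0)-\eta r/2 .
\]
Thus a neighborhood of $(q^0,x^0)$ is eventually avoided, contradicting $(q^0,x^0)\in\Omega$.

\smallskip
\emph{Step 4: Identification of $\Omega$.}
Since $x^0$ and $x^*$ both sum to one, some $i$ has $x_i^0>0$ and $x_i^0\ge x_i^*$. Step~3 gives $q_i^0=\bar q$, and $\mathcal F_i(\bar q,x_i^0)\le w_i=\mathcal F_i(q_i^*,x_i^*)$ then gives $\bar q\le q_i^*$. Hence $\bar q\le\|q^*\|_\infty<q_{\max}$.

Now let $(q,x)$ be any point of $\Omega$. Equality holds in \eqref{eq:rest} for all $i$. Whenever $x_i^*>0$, we have $q_i\le\|q^*\|_\infty=q_i^*$ and $\mathcal F_i(q_i,x_i)=\mathcal F_i(q_i^*,x_i^*)>0$. So $x_i\ge x_i^*$, with equality only if $q_i=q_i^*$. Summing over these $i$ shows that $x=x^*$ and that $q_i=\|q^*\|_\infty=\|q\|_\infty$ on the support of $x$. Therefore $\mathbb J(q,x)=\emptyset$, and Assumption~\ref{as:unique} gives $(q,x)=(q^*,x^*)$. \hfill$\blacksquare$

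\subsection{Proofs of Corollary~\ref{cor:rate} and Proposition~\ref{prop:affine}}\label{app:rest}

\subsubsection{Corollary~\ref{cor:rate}}
Lemma~\ref{lem:fast} holds with $\lambda$ replaced by its supremum over $[t-T,t]$. Letting $t\to\infty$ and then $T\to\infty$ gives $\dot q\to0$, and hence $\xi\to0$. Apply Appendix~\ref{app:proof} to the single solution, with ``eventually'' meaning ``for all large $t$'' and with no subsequence. In Step~3, replace $t-r/\lambda$ by the time $s$ at which $\int_s^t\lambda=r$. This time exists for large $t$ and tends to infinity with $t$, because the integral of $\lambda$ diverges. \hfill$\blacksquare$

\subsubsection{Proposition~\ref{prop:affine}}
For an input $q$, write $e[q]$ for the family of errors $\hat q^{(k)}-q$, and $\epsilon[q]$ for the average error. Suppose that inputs $q$ and $q'$ agree after some time. Let $u$ be the constant input at the center of the cube, and let $v=u+(q-q')/2$, which is also an input. Affinity gives $e[q']=e[q]-2e[v]+2e[u]$, and $\epsilon[u],\epsilon[v]\to0$ by hypothesis. So $\limsup_t\epsilon[q]$ depends only on the tail of $q$.

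If Assumption~\ref{as:est} fails, there are $\eta>0$ and inputs $q^m$, $m\geq1$, with $\limsup_t\|\dot q^m\|_2<1/m$ and $\limsup_t\epsilon[q^m]>\eta$. We build one input $q$ in stages, starting from $T_0=0$ and any $q(0)$. Given $q$ on $[0,T_{m-1}]$, choose $T\ge T_{m-1}+m$ beyond which $\|\dot q^m\|_2\le1/m$. Interpolate linearly from $q(T_{m-1})$ to $q^m(T)$, and then follow $q^m$ until a time $T_m>T$ at which the average error exceeds $\eta$. Such a time exists by the previous paragraph, and by causality later stages do not change the error at $T_m$. Then $\dot q\to0$ while $\epsilon[q]\not\to0$, a contradiction. \hfill$\blacksquare$

\end{document}
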